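# On the Universal Recognition of Regular $G_\delta$ Null Sets

Claude

*Autonomous unpublished manuscript*

In inductive inference an algorithm reads longer and longer prefixes of a sequence and has to settle on a law which the sequence obeys [Go]. Lindner [Li] proposed to admit as laws the constructively described null sets of [Ma], [Sch]. His main result [Li, Theorem 11] is that one strategy recognizes every sequence lying in a regular $G_\delta$ null set. He adds that the law found can be made to have least weight.

His proof rests on a normal form for regular $G_\delta$ sets [StWa], on a lemma of Staiger about closures, and on a formula of Paz and Wechsung for the measure, by which nullity is decided.

A shorter route is now available. Staiger showed that a regular set is null exactly when it is meagre, and that the sequences in question are those which omit some word ([St1], [St2]; see [VaVö] for an approach by games). It therefore suffices to guess the first omitted word. The work then lies in proving that such a word exists. The most direct treatment known to us is that of Eickmeyer and Schindling [EiSc, §4], whose methods are akin to those of [CoYa]. It uses a description, by their automata, of the regular languages having every word as an infix, together with recurrence in finite Markov chains.

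This note proves Lindner's theorem, including minimality of the weight, from one counting estimate and one inclusion of sets. The statements are known; the contribution is the proof. We assume only elementary facts about measure and about regular languages of finite words, and Baire's category theorem.

Let $X=\{0,1\}$, and let $\bar\mu$ be the uniform product measure on $X^\omega$. A set is *null* if its outer measure is zero. The closure of $M\subseteq X^\omega$ is written $\mathfrak C(M)$. A *recursive sequential test* for a set $\mathfrak N_Y$ is a family $Y=(Y_i)_{i\in N}$ of subsets of $X^*$ such that

(R1) the relation $p\in Y_i$ is recursively enumerable;

(R2) $\bar\mu(Y_iX^\omega)\le 2^{-i}$ for all $i$;

(R3) $\mathfrak N_Y=\bigcap_i Y_iX^\omega$.

The test is *totally recursive* if the real number $\bar\mu(Y_iX^\omega)$ is computable from $i$. Fix an effective numbering of the recursive sequential tests, and let $\Delta(s)$ be the set described by test number $s$. We take "effective" in the usual sense of a Gödel numbering: a number for a test can be computed from a program enumerating it. This convention is also implicit in [Li, Theorem 5].

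A set $M\subseteq X^\omega$ is *regular* if
$$M=\bigcup_{i=1}^m W_iV_i^\omega \tag{1}$$
with regular languages $W_i,V_i$. Whenever we write $V^\omega$, the empty word is assumed to have been removed from $V$; we put $V^+=VV^*$. Let $R$ be the family of regular $G_\delta$ null sets and $\mathfrak N_R$ its union.

A *strategy* is a total recursive function $F:X^*\to N$. It *recognizes* the members of
$$\Delta N(F)=\Big\{\xi:\ s=\lim_{p\to\xi}F(p)\text{ exists},\ \ \Delta(s)\in R,\ \ \xi\in\mathfrak C(\Delta(s))\Big\},$$
where $p$ runs through the prefixes of $\xi$.

All automata below are finite, deterministic and complete. An *acceptor* for $M\subseteq X^\omega$ is an automaton whose run on $\xi$ meets the final states infinitely often exactly when $\xi\in M$. The *weight* $w(M)$ is the least number of states of an acceptor for $M$, or $\infty$ if there is none. (By [La], [StWa] it is finite on $R$, but we shall not use this.)

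The proof differs from the routes above in four respects.

(I) It works directly with (1). No determinization on infinite words and no normal form is needed.

(II) Its hypotheses are closed and null by construction. The strategy computes no measure and needs no numbering of all of $R$.

(III) It uses neither omitted words, nor strongly connected components, nor recurrence theorems. The estimate which is needed anyway to write down the tests is applied once more, to a single auxiliary language.

(IV) It gives least weight by the same argument. Guessing the first omitted word does not, as an example at the end shows.

Call $L\subseteq X^*$ *cofinal* if every word is a prefix of a word in $L$, and put
$$S(L)=X^\omega\setminus LX^\omega .$$
Call an automaton a *trap* if a final state can be reached from each of its states. An automaton without inaccessible states is a trap exactly when the language of finite words it accepts is cofinal.

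A word or sequence *survives* a trap $T$ if its run, initial state included, meets no final state. Let $S(T)$ be the set of surviving sequences and $|T|$ the number of states. Thus $S(T)=S(L)$ if $T$ accepts the language $L$. Our first lemma is the familiar absorption estimate.

**LEMMA 1.** *For every trap $T$, the set $S(T)$ is closed and belongs to $R$. A recursive sequential test for it can be found effectively from $T$.*

*Proof.* The set is closed by definition, hence $G_\delta$. For a state $z$, let $W_z$ consist of the words leading from the initial state to $z$, and $V_z$ of the nonempty words leading from $z$ to $z$, in both cases without meeting a final state. Every infinite run visits some state infinitely often, so $S(T)=\bigcup_z W_zV_z^\omega$ is regular.

Let $n=|T|$. From every state a final state can be reached in fewer than $n$ steps. So at most $2^n-1$ of the continuations of any word by $n$ letters survive. Let $Y_i$ be the finite set of surviving words of length $in2^n$. Then
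$$\bar\mu(Y_iX^\omega)\le(1-2^{-n})^{i2^n}\le 2^{-i},\qquad \bigcap_iY_iX^\omega=S(T).\qquad\blacksquare$$

It remains to see that traps cover all of $\mathfrak N_R$. The essential step is the following special case of Staiger's theorem. The idea of building a factorization by returning again and again to a fixed word is in the spirit of [CoYa], [EiSc]. Here it is reduced to the inclusion (2).

**LEMMA 2 (STAIGER).** *If $V$ is regular and $V^\omega$ is null, then $V^\omega$ is nowhere dense.*

*Proof.* Suppose that $V^\omega$ is dense in a cylinder $uX^\omega$, and consider the regular language
$$L=\{x:\ ux\in V^+u\}.$$
It is cofinal: by density, every word $ux$ extends to a word $uxy\in V^+$, and then $xyu\in L$. By Lemma 1, $S(L)$ is null.

If $\eta\notin S(L)$, then $\eta$ has a prefix in $L$, so $u\eta=vu\eta'$ for some $v\in V^+$ and $\eta'\in X^\omega$. Repeat this step with $\eta'$. Either it can be repeated forever, in which case $u\eta\in V^\omega$, or we arrive at a sequence in $S(L)$. Hence
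$$uX^\omega\ \subseteq\ V^\omega\ \cup\ V^*u\,S(L). \tag{2}$$
The right side is a countable union of null sets, while the left side has measure $2^{-|u|}$. This is a contradiction. $\blacksquare$

From this we obtain the closure lemma [Li, Lemma 3], together with a bound on the number of states.

**LEMMA 3.** *For every $M\in R$ there is a trap $T$ with $S(T)=\mathfrak C(M)$ and $|T|\le w(M)$.*

*Proof.* By (1), $M$ is the union of the countably many sets $pV_i^\omega$ with $p\in W_i$. For each of them $V_i^\omega$ is null, because $pV_i^\omega\subseteq M$. So each is nowhere dense by Lemma 2, and $M$ is meagre. A $G_\delta$ set which is dense in a cylinder is not meagre, by Baire's theorem. Therefore $M$ is nowhere dense.

Let $L_M$ be the set of words which are not prefixes of members of $M$. It is cofinal, since $M$ is nowhere dense. It is regular, since its complement is the set of prefixes of words in $\bigcup_iW_iV_i^+$. Its minimal automaton $T$ is thus a trap, and $S(T)=S(L_M)=\mathfrak C(M)$.

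In any acceptor for $M$, whether $p\in L_M$ depends only on the state reached by $p$. With other final states the same automaton therefore accepts $L_M$. Hence $|T|\le w(M)$. $\blacksquare$

Gold's identification by enumeration [Go] now completes the proof.

**THEOREM 4 (LINDNER).** *One can construct a strategy $F$ with the following properties.*

(a) *$\Delta N(F)=\mathfrak N_R$, and $\Delta N(G)\subseteq\Delta N(F)$ for every strategy $G$.*

(b) *If $\xi\in\mathfrak N_R$ and $s=\lim_{p\to\xi}F(p)$, then $\xi\in\Delta(s)$, and $w(\Delta(s))\le w(M)$ for every $M\in R$ with $\xi\in\mathfrak C(M)$.*

*Proof.* Being a trap is a reachability property of a finite graph. So we can list all traps effectively, up to renaming of states, as $T_0,T_1,\dots$ with $|T_0|\le|T_1|\le\cdots$. By Lemma 1 we can compute numbers $s_j$ with $\Delta(s_j)=S(T_j)\in R$. Define
$$F(p)=s_j,\quad\text{where $j$ is least such that $p$ survives $T_j$.}$$
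Such a $j$ exists, since $p$ survives a trap accepting the words longer than $p$. Thus $F$ is total recursive.

Let $\xi\in\mathfrak N_R$. By Lemma 3 there is a least $k$ with $\xi\in S(T_k)$. All prefixes of $\xi$ survive $T_k$, and the sufficiently long ones survive none of $T_0,\dots,T_{k-1}$. Hence $F$ converges on $\xi$ to $s_k$, and $\xi\in\Delta(s_k)$. This shows $\mathfrak N_R\subseteq\Delta N(F)$.

Conversely, $\mathfrak C(M)\in R$ for all $M\in R$, by Lemmas 3 and 1. So $\Delta N(G)\subseteq\mathfrak N_R$ for every strategy $G$, including $F$. This proves (a).

For (b), let $\xi\in\mathfrak C(M)$ with $M\in R$. By Lemma 3, $\xi$ survives a trap with at most $w(M)$ states, so $|T_k|\le w(M)$. Make each final state of $T_k$ absorbing, and then exchange final and nonfinal states. The result is an acceptor for $S(T_k)$. Hence $w(\Delta(s_k))\le|T_k|\le w(M)$. $\blacksquare$

The decidability of nullity, which in [Li, Theorem 8] prepares the main theorem, is now a by-product.

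**COROLLARY 5.** *Given a representation (1) of a set $M$ which is known to be $G_\delta$, one can decide whether $M$ is null.*

*Proof.* If $M$ is null, then $L_M$ is cofinal by the proof of Lemma 3. If $L_M$ is cofinal, then $M\subseteq S(L_M)$ is null by Lemma 1. So it suffices to construct the minimal automaton of $L_M$ and check whether it is a trap. $\blacksquare$

The explicit tests of Lemma 1 also yield [Li, Theorem 12], by the usual combination of tests (cf. [Sch]).

**COROLLARY 6.** *One can construct a totally recursive sequential test $Y$ with $\mathfrak N_R\subseteq\mathfrak N_Y$.*

*Proof.* Let $Y^j$ be the test of Lemma 1 for $T_j$, and put $Y_i=\bigcup_{j\ge0}Y^j_{i+j+1}$. Then (R1) and (R2) hold. The set $\mathfrak N_Y$ contains every $S(T_j)$, hence $\mathfrak N_R$. The terms with $j<m$ form a finite set which can be computed from $i$ and $m$, and they determine $\bar\mu(Y_iX^\omega)$ to within $2^{-i-m}$. $\blacksquare$

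Although the description of $\mathfrak N_R$ by omitted words was not used, it too can be recovered, by a standard concatenation argument.

**COROLLARY 7 (STAIGER).** *A sequence belongs to $\mathfrak N_R$ if and only if some word does not occur in it.*

*Proof.* The sequences omitting a word $x$ form the set $S(X^*x)$, which lies in $R$ by Lemma 1.

Conversely, let $T$ be a trap with states $z_1,\dots,z_n$. Choose words $x_1,\dots,x_n$ successively so that $x_1\cdots x_k$ leads from $z_k$ to a final state. Read from any state, the word $x_1\cdots x_n$ meets a final state, so it occurs in no member of $S(T)$. Now apply Lemma 3. $\blacksquare$

In particular, the recursive sequence obtained by concatenating all words in length-lexicographic order is recognized by no strategy. This is [Li, Theorem 7].

Finally we give the example promised in (IV). The first word omitted by $(0011)^\omega$, in length-lexicographic order, is $000$. The set of sequences omitting $000$ has weight at least $4$, because the empty word, $0$, $00$ and $000$ have pairwise different sets of continuations in it. But $(0011)^\omega$ also lies in $\{0,11\}^\omega$, which is $S(T)$ for a trap with three states. The first omitted word can thus describe a strictly heavier law than the one found by the strategy of Theorem 4.
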